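# The Cauchy Law of Doubly Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDuA chooses the server step size in federated learning from the disagreement among clients and from a server-side geometry. Its authors report that its stabilizing constant can be set to zero, which makes the rule hyperparameter-free. We ask what this rule converges to when the clients have no common minimizer. In the regimes we analyze, the limit is a heavy-tailed law supported on a line through the optimum.

For FedDuAdagrad on smooth strongly convex objectives in any dimension, we prove a Cauchy limit as the heterogeneity tends to zero. The median gradient norm is essentially the client dissimilarity, however small the local learning rate, and no fixed averaging of the iterates reduces it. For quadratic clients with a common Hessian, fluctuating heterogeneity and a fixed preconditioner, we prove a global result: from every initial point, the iterates collapse almost surely onto the flattest direction. The step sizes then sum to order $T^2$, and the step-size-weighted average has excess loss of exact order $T^{-4}$, with an explicit limit law.

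## 1 Introduction

Federated learning trains one model on data that remain with many clients. In FedAvg (McMahan et al., 2017), every client takes a few gradient steps and the server applies the mean update. The size of the server step strongly affects performance. FedExP (Jhunjhunwala et al., 2023) enlarges it when the local updates disagree. FedDuA (Takakura et al., 2025) extends this rule to arbitrary mirror maps, including the coordinate-wise geometry of AdaGrad.

The FedDuA step is minimax optimal under an approximate projection condition. That condition fails near the optimum when the clients have no common minimizer. For this case, Takakura et al. bound the loss of a step-size-weighted average of the iterates. Their bound involves the sum of the step sizes and a bias that vanishes with the local learning rate. In their experiments, they average the last two iterates to damp oscillations, and they find that the stabilizer $\epsilon_g$ can be dropped. This leads to our question:

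*When clients disagree, what does hyperparameter-free FedDuA converge to, and how does the answer depend on the server's geometry?*

Along an invariant line, FedDuA is a relaxed Newton iteration for an equation with no real root. We study it through the complex roots, and then show that such lines govern the dynamics in any dimension. The geometry selects the line, but it does not change the Cauchy law along it.

**Main contributions**

- We prove a Cauchy scaling limit for unmodified FedDuAdagrad on non-quadratic objectives in any dimension (Theorem 3).
- We compute the growth exponents transverse to the invariant lines. They vanish for static clients, and fluctuation of the heterogeneity makes only the flattest direction stable (Theorem 2).
- We prove almost sure collapse onto that direction from every initial point (Theorem 4).
- We find the limit laws of the cumulative step size and of the weighted average (Theorem 5).

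**Table 1: Results for clients without a common minimizer.**

| | Setting | Iterates | Weighted average |
|---|---|---|---|
| Jhunjhunwala et al. (2023) | convex, Euclidean | no limit identified | upper bound with bias |
| Takakura et al. (2025) | convex, any mirror map | no limit identified | upper bound with bias |
| Theorem 3 | strongly convex, weak heterogeneity, AdaGrad | Cauchy law | not studied |
| Theorems 4 and 5 | quadratic, fluctuating, fixed preconditioner | Cauchy mixture | limit law at rate $T^{-4}$ |

### 1.1 Other Related Work

**Polyak-type steps.** FedDuA resembles the preconditioned and mirror Polyak steps (Abdukhakimov et al., 2023; Kunstner et al., 2026). Orabona and D'Orazio (2025) show that Polyak steps can be unstable and can cycle when the optimal value is underestimated. We know of no earlier limit law for such rules in dimension above one.

**Boole maps and arcsine steps.** The Cauchy invariance and ergodicity of the scalar map (3) below are classical (Pitman and Williams, 1967; Letac, 1977; Aaronson, 1978). Umeno (1998) obtains stable laws from related maps. The static case of Theorem 1 follows from this theory once the reduction is made. Arcsine-distributed inverse step sizes treat all curvatures equally, and Pronzato and Zhigljavsky (2011) and Altschuler and Parrilo (2024) prescribe them for that reason. Here they arise without being prescribed.

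**Oscillations and heavy tails.** At the edge of stability, gradient descent oscillates along its sharpest direction (Cohen et al., 2021; see Khandelwal et al., 2026, for the federated setting). Theorem 4 shows the opposite selection. Heavy tails in SGD have been traced to multiplicative gradient noise (Gürbüzbalaban et al., 2021). In our models the averaged update has no noise.

**Notation.** We write $\|x\|_G^2=x^\top Gx$, and $\kappa(G)$ for the condition number of $G\succ0$. Convergence in law is denoted by $\Rightarrow$, and total variation by TV. For $\zeta$ in the upper half-plane $\mathbb C_+$, $\mathcal C(\zeta)$ is the Cauchy law with density $\operatorname{Im}\zeta/(\pi|y-\zeta|^2)$.

## 2 Problem Formulations and Preliminaries

The goal is to minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$. Let $w^*$ be the minimizer and $L$ the smoothness constant of $F$. Put $x_t=w_t-w^*$ and $\sigma_*^2=\frac1M\sum_i\|\nabla F_i(w^*)\|^2$.

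In round $t$, every client takes $\tau$ full-batch gradient steps of size $\eta_l$ from $w_t$ and returns its displacement $\Delta_i^t$. Set $\rho=\eta_l\tau L$ and

$$
g_t=-\frac1M\sum_i\Delta_i^t,\qquad \sigma_t^2=\frac1M\sum_i\|\Delta_i^t+g_t\|^2,\qquad m_t=\frac1{2M}\sum_i\|\Delta_i^t\|^2=\frac{\|g_t\|^2+\sigma_t^2}{2}.
$$

**FedDuA.** Without momentum and with $\epsilon_g=0$, the update is

$$
w_{t+1}=w_t-\eta_tG_t^{-1}g_t,\qquad \eta_t=\frac{m_t}{\|g_t\|^2_{G_t^{-1}}}. \tag{1}
$$

We set $w_{t+1}=w_t$ if $g_t=0$. FedExP is the case $G_t=I$. FedDuAdagrad uses $G_t=\operatorname{diag}(\sqrt{s_t}+\epsilon)$, where $s_t=\sum_{l\le t}g_l^2$ coordinate-wise and $\epsilon\ge0$. For every mirror map, quadratic or not, the FedDuA step size is defined so that

$$
\langle g_t,w_t-w_{t+1}\rangle=m_t. \tag{2}
$$

The weighted average is $\bar w_T=\sum_{t<T}\eta_tw_t/\sum_{t<T}\eta_t$.

**Assumption 1 (Quadratic clients).** In round $t$, client $i$ has loss $\frac12\|w-w^*-e_i^t\|_H^2$, where $H\succ0$, $\sum_ie_i^t=0$ and $\eta_l\le1/\|H\|$. Thus

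$$
g_t=Ax_t,\qquad \sigma_t^2=\frac1M\sum_i\|Ae_i^t\|^2,\qquad A=I-(I-\eta_lH)^\tau,\qquad 0\prec A\preceq I.
$$

The $\sigma_t$ are i.i.d. and independent of $w_0$, and one of the following holds.

- *Static clients:* $\sigma_t\equiv\sigma>0$.
- *Fluctuating clients:* $\sigma_t^2$ has a finite mean and a positive $C^1$ density $p$ on $(0,\infty)$ with $\int_0^\infty(1+r)|p'(r)|\,dr<\infty$.

The second case includes log-normal $\sigma_t$ of arbitrarily small variance. In both cases the global objective is fixed up to an additive constant, and FedAvg converges linearly to $w^*$.

## 3 Complex Formulation and Exact Law

**Invariant lines.** Suppose that $x_t=y_tu$ for all $t$, where $\|Au\|=1$. Then $|y_t|=\|g_t\|$, and (2) gives

$$
y_{t+1}=f_{a,\sigma_t}(y_t),\qquad f_{a,\sigma}(y)=y-a\,\frac{y^2+\sigma^2}{2y},\qquad a=\frac1{u^\top Au}\in(0,1]. \tag{3}
$$

This is Newton's method for $y^2+\sigma^2=0$, relaxed by the factor $a$. A line is invariant in each of the following cases.

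1. $d=1$, with arbitrary mirror maps.
2. $G_t\equiv G$, and $u$ is an eigenvector of $G^{-1}A$.
3. The method is FedDuAdagrad with $\epsilon=0$, and $u$ is parallel to a maximizer $v$ of $v^\top Av$ over $\{\pm1\}^d$.

In the third case, flipping one sign shows that $v_k[Av]_k\ge A_{kk}>0$. Since $G_t\propto\operatorname{diag}|Av|$, we get $G_t^{-1}g_t\propto v$.

**The complex orbit.** The map $f_{a,\sigma}$ preserves $\mathbb C_+$. On the imaginary axis, it sends $i\gamma_t$ to $i\gamma_{t+1}$, where

$$
\gamma_{t+1}=\Big(1-\frac a2\Big)\gamma_t+\frac{a\sigma_t^2}{2\gamma_t}. \tag{4}
$$

**Theorem 1 (Law on a Line).** *Under Assumption 1, let $y_t$ follow (3), and let $y_0$ have a density.*

1. *The recursion (4) has a unique stationary law $\nu$. The law of $y_t$ converges in TV to $\Pi=\int\mathcal C(i\gamma)\,\nu(d\gamma)$, and the stationary chain is ergodic.*
2. *For static clients, $\Pi=\mathcal C(i\sigma)$, and $\|g_t\|^2/m_t$ converges to the arcsine law on $(0,2)$.*
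3. *For static clients, $\sum_{t\le T}c_{T,t}y_t\Rightarrow\mathcal C(i\sigma)$ for all deterministic convex weights such that $c_{T,t}\to0$ for each fixed $t$.*
4. *If the law of $\sigma_0$ tends to a point mass at $\sigma$ while $\mathbb E\sigma_0^2$ and $\mathbb E\sigma_0^{-1}$ stay bounded, then $\Pi\Rightarrow\mathcal C(i\sigma)$.*

The proof is in Appendix A. Part 3 covers the mean of the last two iterates, exponential moving averages, and the mean of all iterates. None of them changes the limit law.

A small local learning rate does not help either. For $\rho\le1$, the eigenvalues of $AH^{-1}$ lie in $[(1-\rho/2)\eta_l\tau,\ \eta_l\tau]$. Static clients have $\sigma^2=\frac1M\sum_i\|AH^{-1}\nabla F_i(w^*)\|^2$ and $\nabla F(w_t)=y_tHu$. Therefore

$$
\|\nabla F(w_t)\|\Rightarrow c\,\sigma_*|Y|,\qquad Y\sim\mathcal C(i),\qquad 1-\tfrac\rho2\le c\le\big(1-\tfrac\rho2\big)^{-1}. \tag{5}
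$$

**Transverse stability.** Fix $G$, and let $u$ be an eigenvector of $G^{-1}A$ with eigenvalue $\lambda$. The step sizes generated on this line multiply a component with eigenvalue $\lambda'$ by $f_{b,\sigma_t}(y_t)/y_t$, where $b=a\lambda'/\lambda$.

**Theorem 2 (Transverse Exponent).** *Let $y\sim\Pi$ and $\gamma\sim\nu$ be independent of $\sigma_0$. For $0\le b<2$, the following expectations are finite and equal:*

$$
\chi(b):=\mathbb E\log\Big|\frac{f_{b,\sigma_0}(y)}{y}\Big|=\mathbb E\log\Big(1+\frac b2\Big(\frac{\sigma_0^2}{\gamma^2}-1\Big)\Big).
$$

*For static clients, $\chi\equiv0$. For fluctuating clients, $\chi>0$ on $(0,a)$ and $\chi<0$ on $(a,2)$.*

The proof is in Appendix B. Static clients are exactly critical. With fluctuation, oscillation along one eigenvector damps the sharper directions and excites the flatter ones.

## 4 Theoretical Analysis

We now remove the assumption that the iterates start on a line.

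### 4.1 Universality

**Assumption 2 (Weak heterogeneity).** The function $F$ is $C^3$, strongly convex and $L$-smooth. The client losses are $F_i=F+\delta U\Phi_i$, where the $\Phi_i$ are $C^3$, $\sum_i\Phi_i=0$, and some $\nabla\Phi_i(w^*)$ is nonzero. The factor $U$ is drawn once, uniformly from $[1,2]$. No coordinate of $\nabla F(w_0)$ is zero.

The factor $U$ makes the heterogeneity level generic. Given $U$, the run is deterministic. Define $A$ from $H=\nabla^2F(w^*)$ as before, and put $\bar\sigma^2=\frac1M\sum_i\|AH^{-1}\nabla\Phi_i(w^*)\|^2$.

**Theorem 3 (Cauchy Limit of FedDuAdagrad).** *Under Assumption 2, run FedDuAdagrad with any $\tau\ge1$ and $\epsilon\ge0$. For every sufficiently small $\eta_l$, there are a vector $u$ with $\|Au\|=1$ and deterministic times $t_\delta=\Theta(\log(1/\delta))$ with the following property. Let*

$$
X_n^\delta=\frac{w_{t_\delta+n}-w^*}{\delta U\bar\sigma},\qquad Y_0\sim\mathcal C(i),\qquad Y_{j+1}=f_{a,1}(Y_j),\qquad a=\frac1{u^\top Au}.
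$$

*Then, for every $k\ge0$ and every bounded continuous $\varphi$,*

$$
\lim_{n\to\infty}\limsup_{\delta\to0}\big|\mathbb E\varphi(X_n^\delta,\dots,X_{n+k}^\delta)-\mathbb E\varphi(Y_0u,\dots,Y_ku)\big|=0.
$$

*The same holds with a fixed preconditioner, and in particular for FedExP.*

The proof is in Appendix C. In this limit, (5) holds in every dimension. Every fixed convex combination of $k+1$ consecutive iterates has the same law as a single iterate.

### 4.2 Convergence Analysis

Theorem 3 lets the heterogeneity vanish before time tends to infinity. The next result holds at fixed heterogeneity and for all time.

Fix $G_t\equiv G$ and $w_0\ne w^*$. Decompose $x_0$ along the eigenspaces of $G^{-1}A$ and discard the zero components. This gives eigenvectors $u_1,\dots,u_n$ with $\|Au_j\|=1$ and eigenvalues $\lambda_1<\dots<\lambda_n$, such that

$$
x_t=\sum_jz_{j,t}u_j,\qquad z_{j,t+1}=(1-\lambda_j\eta_t)z_{j,t}. \tag{6}
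$$

For almost every $w_0$, $\lambda_1$ is the smallest eigenvalue of $G^{-1}A$. Let $a,\nu,\Pi,\chi$ refer to the line spanned by $u_1$.

**Theorem 4 (Collapse onto the Flattest Direction).** *Let Assumption 1 hold with fluctuating clients, and suppose that $\|A\|\kappa(G)<2$. For every $w_0\ne w^*$,*

$$
\lim_{t\to\infty}\frac1t\log|z_{j,t}|=\chi\Big(\frac{a\lambda_j}{\lambda_1}\Big)<0\qquad(j\ge2)
$$

*almost surely. As $N\to\infty$, the law of $(z_{1,N+t})_{t\ge0}$ converges in TV to that of the stationary chain (3). In particular, $w_t\Rightarrow w^*+y_\infty u_1$ with $y_\infty\sim\Pi$.*

The proof is in Appendix D. The condition on $G$ always holds for FedExP. For any other $G$, it holds once $\rho<2/\kappa(G)$.

#### 4.2.1 Benefit of Step-Size Weighting

The step size is largest when the iterate is closest to $w^*$. This is why $\bar w_T$ converges although averages with fixed weights do not. Let $\vartheta=\mathbb E\sigma_0\int\gamma^{-1}\nu(d\gamma)$, which equals one for static clients.

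**Theorem 5 (Limit Law of the Weighted Average).** *Assume the setting of Theorem 4. Alternatively, assume static clients, a fixed $G$, and an $x_0$ that has a density on the line spanned by an eigenvector $u_1$ of $G^{-1}A$. Then*

$$
\frac1{T^2}\sum_{t<T}\eta_t\Rightarrow\frac{a\vartheta^2}{\pi\lambda_1Z^2},\qquad
T^2(\bar w_T-w^*)\Rightarrow\frac{\pi\lambda_1Z^2}{a\vartheta^2}\,A^{-1}G\,(x_0-y_\infty u_1),
$$

*where $Z\sim\mathcal N(0,1)$, $y_\infty\sim\Pi$ and $x_0$ are independent. Hence $T^4(F(\bar w_T)-F(w^*))$ converges in law to a finite and almost surely positive variable.*

The proof is in Appendix E. On these problems, the bias in the bound of Takakura et al. is absent from the true error of $\bar w_T$. On the other hand, the linear rate of FedAvg is lost.

## 5 Conclusion

In the regimes studied here, hyperparameter-free FedDuA keeps oscillating along one direction, with a Cauchy law or a Cauchy mixture. The server's geometry determines the direction, and the client dissimilarity determines the gradient norm. Lowering the local learning rate or averaging with fixed weights does not remove the oscillation, while weighting by the step sizes does. The main open problem is the critical case of static clients in dimension two or more, at fixed heterogeneity and over infinite time.

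## A Proof for Theorem 1

We use a classical fact (Letac, 1977). If a real rational function $f$ maps $\mathbb C_+$ into itself, then

$$
y\sim\mathcal C(\zeta)\quad\text{implies}\quad f(y)\sim\mathcal C(f(\zeta)). \tag{7}
$$

It follows from Poisson's formula applied to the bounded holomorphic functions $e^{irf}$, $r\ge0$.

**Stationary scale.** In the fluctuating case $p$ is bounded, so $\mathbb E\sigma_0^{-1}<\infty$ in both cases. The AM–GM inequality in (4) gives $\gamma_{t+1}\ge\sqrt a\,\sigma_t$. From any fixed start, $\mathbb E\gamma_t^{-1}$ is therefore bounded, and by (4) so is $\mathbb E\gamma_t$.

The Krylov–Bogolyubov argument yields a stationary law $\nu$. It satisfies

$$
\mathbb E\gamma^{-1}\le\mathbb E\sigma_0^{-1}/\sqrt a,\qquad \mathbb E\gamma=\mathbb E\sigma_0^2\;\mathbb E\gamma^{-1}. \tag{8}
$$

By (7), $\Pi$ is stationary for (3).

**Contraction.** Let $D(\zeta,\zeta')=|\zeta-\zeta'|^2/(\operatorname{Im}\zeta\operatorname{Im}\zeta')$. By affine invariance and Scheffé's lemma, the TV distance between $\mathcal C(\zeta)$ and $\mathcal C(\zeta')$ tends to zero with $D$.

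Write $f(\zeta)=\alpha\zeta-\beta/\zeta$, where $\alpha=1-a/2$ and $\beta=a\sigma^2/2$. Direct computation gives

$$
\frac{D(f(\zeta),f(i\gamma))}{D(\zeta,i\gamma)}
=\frac{|\alpha+\beta/(i\gamma\zeta)|^2}{(\alpha+\beta/|\zeta|^2)(\alpha+\beta/\gamma^2)}
\le\frac{\max(\alpha,\beta/\gamma^2)}{\alpha+\beta/\gamma^2}<1.
$$

The first inequality holds because $\operatorname{Re}(1/(i\gamma\zeta))<0$, so the numerator is at most $\alpha^2+\beta^2/(\gamma^2|\zeta|^2)$.

Drive a complex orbit $\zeta_t$ and a stationary sequence $\gamma_t$ by the same $\sigma_t$. Then

$$
D(\zeta_t,i\gamma_t)\le\Omega_t\,D(\zeta_0,i\gamma_0), \tag{9}
$$

where $\Omega_t$ is a product of stationary factors in $[\frac12,1)$ that do not depend on $\zeta_0$. By Birkhoff's theorem, $\Omega_t$ decays exponentially almost surely. This proves that $\nu$ is unique. With (7), it also proves TV convergence from every Cauchy initial law.

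**General densities.** Cauchy densities span a dense subspace of $L^1(\mathbb R)$, because a bounded function with zero Poisson integral vanishes. Markov operators are $L^1$ contractions, so convergence extends to every initial density. Starting from $\Pi$ conditioned on an invariant set shows that the set has measure zero or one. This proves part 1.

**Remaining claims.** For static clients, $\gamma=\sigma$ is a fixed point of (4). Under $\mathcal C(i\sigma)$ we can write $y=\sigma\tan\phi$ with $\phi$ uniform. Then $\|g\|^2/m=2\sin^2\phi$, which proves part 2.

A convex combination of iterates of $f_{a,\sigma}$ is a real rational self-map of $\mathbb C_+$ that fixes $i\sigma$. By (7), part 3 holds exactly for the stationary chain. In general, discard the first $N$ terms, whose weights vanish, and let $N\to\infty$ using part 1.

For part 4, the laws $\nu$ are tight by (8). Every limit is stationary for the static recursion, and hence is the point mass at $\sigma$. ∎

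## B Proof for Theorem 2

Given $(\gamma,\sigma_0)$, let $y\sim\mathcal C(i\gamma)$. By (7), $f_{b,\sigma_0}(y)\sim\mathcal C(i\gamma')$, where

$$
\gamma'=(1-b/2)\gamma+b\sigma_0^2/(2\gamma).
$$

The mean of $\log|y|$ under $\mathcal C(i\gamma)$ is $\log\gamma$. Both $\log\gamma$ and $\log\gamma'$ are integrable by (8). Thus $\chi(b)=\mathbb E\log(\gamma'/\gamma)$, which is the stated formula.

We have $\chi(0)=0$, and stationarity of $\nu$ gives $\chi(a)=0$. For static clients $\gamma=\sigma_0$, so $\chi\equiv0$. For fluctuating clients $\gamma\ne\sigma_0$ almost surely, so $\chi$ is strictly concave. The signs follow. ∎

## C Proof for Theorem 3

Write the server step as

$$
\Psi_G(g,\sigma)=\frac{\|g\|^2+\sigma^2}{2\|g\|_{G^{-1}}^2}\,G^{-1}g.
$$

This function is smooth for $g\ne0$ and homogeneous of degree one in $(g,\sigma)$. Quantities without a superscript $\delta$ refer to the run with $\delta=0$.

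The local updates are $C^2$ in $(x,\delta U)$. Their first variations are linear in $\Phi_i$, and so they sum to zero. Locally uniformly in $x$, and uniformly in $U$,

$$
g^\delta(x)=g(x)+O(\delta^2),\quad g(x)=Ax+O(\|x\|^2),\quad \sigma^\delta(x)=\delta U\big(\bar\sigma+O(\|x\|+\delta)\big). \tag{10}
$$

**Step 1: the run with $\delta=0$ converges.** Take $\rho\le1/6$. Gradient norms do not increase along local gradient descent. Hence $\|g\|\le\eta_l\tau\|\nabla F\|$ and

$$
\|g-\eta_l\tau\nabla F\|\le\tfrac\rho2\,\eta_l\tau\|\nabla F\|\le\rho\|g\|.
$$

The step $v=\Psi_{G_t}(g_t,0)$ satisfies $\langle g_t,v\rangle=\frac12\|g_t\|^2$ and $\|v\|^2\le\frac14\kappa(G_t)\|g_t\|^2$. Let $V_t=\eta_l\tau(F(w_t)-F(w^*))$. If $\rho\kappa(G_t)\le\frac14$, smoothness gives

$$
V_{t+1}-V_t\le-\tfrac12\|g_t\|^2+\rho\|g_t\|\|v\|+\tfrac\rho2\|v\|^2\le-\tfrac14\|g_t\|^2.
$$

Suppose that this holds before time $t$. Since $\|g_t\|^2\le2\rho V_t$, we get $\sum_{l\le t}\|g_l\|^2\le4V_0$. Therefore

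$$
\kappa(G_t)\le\frac{2\sqrt{V_0}}{\min_k|[g_0]_k|}=O(\rho^{-1/2})\qquad(\eta_l\to0),
$$

where we used that no coordinate of $\nabla F(w_0)$ vanishes. For small $\eta_l$, induction gives $\rho\kappa(G_t)\le\frac14$ for all $t$.

By strong convexity, $x_t\to0$ and $G_t\to G\succ0$ at geometric rates. Also $\|v\|\le\|x_t\|/8$, so $x_t$ never vanishes.

**Step 2: its direction converges.** Let $B=G^{-1}A$, which is self-adjoint for the $G$-inner product. Let

$$
\eta^\circ(x)=\frac{\|Ax\|^2}{2\|Ax\|_{G^{-1}}^2}\in\big[\tfrac12\lambda_{\min}(G),\ \tfrac12\lambda_{\max}(G)\big]. \tag{11}
$$

Since $\|A\|\kappa(G)\le\frac14$, the eigenvalues of $I-\eta^\circ(x)B$ lie in a compact subset of $(0,1)$. By Step 1 and (10), $x_{t+1}=(I-\eta^\circ(x_t)B)x_t$ up to relative errors that are summable in $t$.

Let $p_t$ be the share of $\|x_t\|_G^2$ in the lowest $k$ eigenspaces of $B$. Lower eigenspaces have strictly larger multipliers. Thus $p_{t+1}\ge p_t+cp_t(1-p_t)$ up to summable errors, for some $c>0$. It follows that $p_t$ tends to zero or one.

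This holds for each $k$, so the share of a single eigenspace tends to one. The direction of that component changes only through the summable errors. Consequently $x_t/\|Ax_t\|$ converges to an eigenvector $u$, and

$$
\|Ax_{t+1}\|/\|Ax_t\|\to\theta:=1-a/2.
$$

Let $t_\delta$ be the first time at which $\|Ax_t\|\le\delta$.

**Step 3: the perturbed run stays within $O(\delta)$.** The derivative of $x\mapsto x-\eta^\circ(x)Bx$ at $u$ is $I-\eta^\circ(u)B-Bu\,\nabla\eta^\circ(u)^\top$. Homogeneity gives $\nabla\eta^\circ(u)^\top u=0$. The derivative thus agrees with $I-\eta^\circ(u)B$ on $\mathbb Ru$ and on the quotient by $\mathbb Ru$. Its eigenvalues lie in $(0,1)$, so its operator norm is below some $\theta'<1$ in a suitable norm $|\cdot|$.

Put $E_t=|x_t^\delta-x_t|$ and $E_t'=\|s_{t-1}^\delta-s_{t-1}\|$. Choose $t_0$ large and $c$ small. If $t\ge t_0$, $E_t+\delta\le c|x_t|$ and $E_t'\le c$, then

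$$
E_{t+1}'\le E_t'+C|x_t|(E_t+\delta),\qquad E_{t+1}\le\theta'E_t+C\delta+C|x_t|E_{t+1}'.
$$

The first inequality follows from (10). For the second, replacing $(g^\delta,\sigma^\delta)$ by $(g,0)$ costs $O(\delta^2/|x_t|)=O(\delta)$. Replacing $G_t^\delta$ by $G_t$ costs $O(|x_t|E'_{t+1})$. The remaining map $x\mapsto x-\Psi_{G_t}(g(x),0)$ has derivative of norm at most $\theta'$ on the segment from $x_t$ to $x_t^\delta$.

It follows that $\max\{E_t,E_t',C\delta/(1-\theta')\}$ grows by a factor of at most $1+O(|x_t|)$ per round. It is $O(\delta)$ at time $t_0$, and $\sum_t|x_t|<\infty$. By induction, there are constants $C_1$ and $K$ such that, for small $\delta$, we have $E_t,E_t'\le C_1\delta$ until $|x_t|$ first falls below $K\delta$.

**Step 4: the scaling limit.** Take any sequence $\delta\to0$. Pass to a subsequence along which $\|Ax_{t_\delta}\|/\delta\to c_*\in[\theta,1]$. Fix $U$ and put $\xi=c_*/(U\bar\sigma)$.

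By Step 3 and (10), there is an $n_0$ such that $(X_n^\delta)_{n\le-n_0}$ has pointwise limit points, and each of them satisfies

$$
X_{n+1}=X_n-\Psi_G(AX_n,1),\qquad X_n=\xi\theta^nu+O(1)\quad(n\to-\infty).
$$

As $n\to-\infty$, the step sizes tend to $\eta^\circ(u)$. The component of $X_n$ that is $G$-orthogonal to $u$ is bounded, and it is uniformly contracted at all sufficiently negative times. It must therefore vanish. Thus $X_n=y_nu$, with $y_{n+1}=f_{a,1}(y_n)$ and $\theta^{-n}y_n\to\xi$.

Infinity is a repelling fixed point of $f_{a,1}$. Koenigs' theorem (Milnor, 2006, Section 8) gives a map $h$, conformal near infinity, with

$$
h(\zeta)/\zeta\to1,\qquad f_{a,1}(h(\zeta))=h(\theta\zeta).
$$

This equation extends $h$ meromorphically to $\mathbb C\setminus\{0\}$ and forces $y_n=h(\xi\theta^n)$. The limit point is therefore unique.

For all but countably many $U$, no $y_n$ vanishes. By continuity, $X_n^\delta\to y_nu$ then holds for every $n\in\mathbb Z$, since each further round changes the accumulator by $O(\delta^2)$.

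Finally, $y_0=h(\xi)$ has a density, so Theorem 1 applies. The convergence is uniform in $c_*$, because the densities of $\xi$ form a compact subset of $L^1$. Dominated convergence in $U$ gives the claim. For a fixed preconditioner, take $\rho\kappa(G)\le\frac14$ and $E_t'=0$. ∎

## D Proof for Theorem 4

Classifying invariant axes by their transverse exponents is an idea from stochastic persistence theory (Benaïm and Schreiber, 2019). We give a direct coupling proof, which needs two lemmas.

**Lemma 1.** *Let $P$ and $Q$ be laws of a sequence $(\eta_t)$. Suppose that the conditional laws of $\eta_t$ differ in TV by at most $\varepsilon_t$, a function of $\eta_0,\dots,\eta_{t-1}$. Let $\mathsf T$ be a time such that $\{t<\mathsf T\}$ is determined by the same variables. For $\epsilon'>0$, the laws of $(\eta_t)_{t<\mathsf T}$ differ in TV by at most*

$$
\epsilon'+\min_{R\in\{P,Q\}}R\Big(\sum_{t<\mathsf T}\varepsilon_t>\epsilon'\Big).
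$$

*Proof.* Couple maximally at each step. The first disagreement occurs at some $t<\mathsf T$ with $\sum_{l\le t}\varepsilon_l\le\epsilon'$ with probability at most $\epsilon'$. If it occurs at any other $t<\mathsf T$, both paths lie in the displayed event. ∎

The second lemma uses a shift argument in the style of Berbee (1979).

**Lemma 2.** *Let $(X_t,W_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $W_t\ge1$, $\mathbb E|X_0|+\mathbb E\log W_0<\infty$ and $\mathbb EX_0\ne0$. Put $S_0=0$ and $S_{t+1}-S_t=X_t$. Then the family*

$$
J_\ell=\sum_{t\ge0}W_te^{-|S_t-\ell|},\qquad\ell\in\mathbb R,
$$

*is tight.*

*Proof.* By symmetry, assume $\mathbb EX_0=2c>0$. For $\ell<0$, we have $J_\ell\le\sum_tW_te^{-S_t}<\infty$. Now let $\ell\ge0$.

Call $t$ *$K$-good* if $|X_t|\le K$ and, for all $l\in\mathbb Z$,

$$
|S_{t+l}-S_t|\ge c|l|-K,\qquad\log W_{t+l}\le c|l|/2+K.
$$

By Birkhoff's theorem, the probability that $0$ is $K$-good tends to one as $K\to\infty$. Almost surely there is a crossing time $t\ge0$ with $S_t\le\ell<S_{t+1}$. If it is $K$-good, then $J_\ell\le e^{3K}\sum_le^{-c|l|/2}$.

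Consider the event that $0$ is $K_0$-good but some crossing time is not $K$-good. Shifting the crossing time to zero bounds its probability by

$$
\mathbb E\Big[\mathbf 1\{0\text{ is not }K\text{-good}\}\cdot\#\{t\ge0:\ -t\text{ is }K_0\text{-good},\ -\ell\le S_{-t}<X_0-\ell\}\Big].
$$

Two counted times differ by at most $(|X_0|+K_0)/c$. By dominated convergence, the expectation tends to zero as $K\to\infty$, uniformly in $\ell$. Choose $K_0$ large, and then $K$ large. ∎

**Setup.** Let $q_j=\|Au_j\|_{G^{-1}}^2$. By orthogonality,

$$
\eta_t=\eta^\circ(x_t)+\frac{\sigma_t^2}{2\sum_jq_jz_{j,t}^2}.
$$

By (11) and the hypothesis, $\eta^\circ\in[\eta_-,\eta_+]$ with $\eta_->0$ and $\eta_+\lambda_n<1$. Since $\eta_t$ has a conditional density, all coordinates remain nonzero almost surely. We consider only such states $z$. Let $P_z$ be the law of $(\eta_t)$ started from $z$.

Let $Q_z^k$ be the law obtained from (6) when the step size is instead

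$$
\eta_t=\frac{z_{k,t}^2+\sigma_t^2}{2q_kz_{k,t}^2}.
$$

Under $Q_z^k$, the coordinate $z_{k,t}$ follows (3) for the line spanned by $u_k$, and it has a density after one step.

Put $r_{j,t}=|z_{j,t}/z_{k,t}|$. Theorem 2 applies, because $b=\lambda_j/q_k\le2\eta_+\lambda_n<2$. In stationarity, the increments of $\log r_{j,t}$ are therefore integrable. Their mean is positive for $j<k$ and negative for $j>k$.

The true step size equals the reference step size with $\sigma_t^2$ replaced by

$$
c\,\sigma_t^2+\big(c\|g_t\|^2-z_{k,t}^2\big),\qquad c=\frac{q_kz_{k,t}^2}{\sum_jq_jz_{j,t}^2}.
$$

By Assumption 1, the densities of $\sigma_t^2$ and $\log\sigma_t^2$ have bounded variation. Hence $c\sigma_t^2+c'$ and $\sigma_t^2$ differ in TV by $O(|\log c|+|c'|)$. Lemma 1 thus applies to $P_z$ and $Q_z^k$ with

$$
\varepsilon_t^k=C(1+z_{k,t}^2)\sum_{j\ne k}r_{j,t}.
$$

We will show that the shift-invariant event $\mathcal S=\{\sum_t\varepsilon_t^1<\infty\}$ has probability one.

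**Step 1: behavior near an axis.** Fix $k$ and a compact set $I\subset(0,\infty)$. We claim that there are $0<\varrho'\le\varrho\le1$ with the following property. If $|z_k|\in I$ and $r_{j,0}\le\varrho'$ for all $j>k$, then with $P_z$-probability at least $\frac12$:

- for $k=1$, the event $\mathcal S$ occurs;
- for $k>1$, the chain reaches a state with $\max_{j<k}|z_j|\ge\varrho\|z\|_\infty$.

For each $j\ne k$, apply Lemma 2 to $S_t=\log(r_{j,t}/r_{j,0})$ and $W_t=1+z_{k,t}^2$. Call the resulting sums $J^{(j)}_\ell$.

Their tightness passes from the stationary chain to $Q_z^k$, uniformly over $|z_k|\in I$. Indeed, the densities of $\eta_0$ and of $z_{k,1}$ range over compact subsets of $L^1$. The first increment is therefore uniformly tight, and the laws of $z_{k,1}$ are uniformly absolutely continuous with respect to the stationary law. The same reasoning shows that $\sup_tS_t$ is uniformly tight for $j>k$.

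Let $\mathsf T$ be the first time at which some $r_{j,t}$ with $j\ne k$ exceeds $\varrho$. With $\ell_j=\log(\varrho/r_{j,0})$,

$$
\sum_{t<\mathsf T}\varepsilon_t^k\le C\varrho\sum_{j\ne k}J^{(j)}_{\ell_j}.
$$

For small $\varrho$, Lemma 1 bounds the TV distance up to time $\mathsf T$ by $\frac14$, whatever the initial ratios are.

Next choose $\varrho'$ so that, with $Q_z^k$-probability at least $\frac34$, all ratios with $j>k$ stay below $\varrho$ forever. Under $Q_z^1$, the event $\mathcal S$ is almost sure. Under $Q_z^k$ with $k>1$, we have $r_{1,t}\to\infty$, so $\mathsf T$ is finite. The claim follows.

**Step 2: reaching an annulus.** We show that from any state, with probability bounded below, the chain reaches a fixed annulus $R_1\le\|z\|_\infty\le R_2$. Moreover, each ratio $|z_i/z_j|$ with $i<j$ is then at least $c_0=\lambda_1/(2\lambda_n)$ times its initial value.

Fix $\eta'\in(\eta_+,1/\lambda_n)$. Choose $c_1>0$ so that $\sigma_t^2\le c_1\|z_t\|_\infty^2$ implies $\eta_t\le\eta'$, and call such a step *tame*. A tame step does not decrease the ratios above. It multiplies $\|z\|_\infty$ by a factor between $\theta_1=1-\eta'\lambda_n$ and $\theta_2=1-\eta_-\lambda_1$.

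Suppose that $\|z\|_\infty>R_2$. By Markov's inequality, a step that is not tame occurs before the norm falls to $R_2$ with probability at most

$$
\frac{\mathbb E\sigma_0^2}{c_1R_2^2(1-\theta_2^2)}.
$$

Choose $R_2$ to make this at most $\frac12$, and put $R_1=\theta_1R_2$.

Suppose instead that $\|z\|_\infty<R_1$. With probability bounded below, $\sigma_t$ is so large that $\eta_t\lambda_1\ge2R_2^2/\|z\|_\infty^2$. Then every $|1-\eta_t\lambda_j|$ lies in $[\eta_t\lambda_1/2,\ \eta_t\lambda_n]$. The new norm exceeds $R_2$, and each ratio is multiplied by at least $c_0$. The previous case now applies.

**Step 3: removing the sharper components.** Suppose that $z$ lies in the annulus and that $|z_k|$ is bounded below. For $j=k+1,\dots,n$ in turn, require one step with $|1-\eta_t\lambda_j|\le\iota$, where $\iota$ is small.

These steps keep $|z_k|$ in a compact set $I\subset(0,\infty)$ that does not depend on $\iota$. They keep all coordinates bounded, and they make each $z_j$ with $j>k$ of size $O(\iota)$. Choose $\iota$ so that the hypothesis of Step 1 holds at the end.

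Each of these steps has $\eta_t\ge\eta'>\eta_+$. It therefore asks $\sigma_t^2$ to lie in an interval of length bounded below, inside a fixed compact subset of $(0,\infty)$. Since $p$ is positive and continuous, the probability is bounded below.

**Step 4: induction.** For $0<c\le1$, let $p_k(c)$ be the infimum of $P_z(\mathcal S)$ over states with $\max_{j\le k}|z_j|\ge c\|z\|_\infty$. We prove by induction on $k$ that $p_k(c)>0$ for all $c$.

Step 2 brings the chain to the annulus, with $c$ replaced by $cc_0$. If the maximum is now attained at some $j<k$, use $p_{k-1}(cc_0)>0$. Otherwise $|z_k|\ge cc_0R_1$, and we apply Step 3 and then Step 1. For $k=1$ this yields $\mathcal S$. For $k>1$ we conclude with $p_{k-1}(\varrho)>0$.

Thus $P_z(\mathcal S)\ge p_n(1)>0$ for every state. By the Markov property and Lévy's zero–one law, $\mathcal S$ is almost sure.

**Conclusion.** Apply Lemma 1 from time $N$, with $k=1$ and $\mathsf T=\infty$. Since $\sum_{t\ge N}\varepsilon_t^1\to0$ almost surely, $(z_{1,N+t})_{t\ge0}$ is within $o(1)$ in TV of the chain (3) started from $z_{1,N}$. That chain converges to stationarity by Theorem 1, which proves the TV claim.

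The step sizes are determined by $\lambda_1\eta_t=1-z_{1,t+1}/z_{1,t}$. Their shift-invariant events therefore have the stationary probabilities. Birkhoff's theorem, (6) and Theorem 2 give the exponents. ∎

## E Proof for Theorem 5

We first treat the stationary chain (3), using a telescoping argument from extreme value theory (compare Collet, 2001). Fix $r>0$ and a measurable $\varphi:\mathbb R\to[0,1]$. Put

$$
\phi_t=1-\exp\Big(-\frac{r\sigma_t^2}{T^2y_t^2}\Big),\qquad \mu_T=\mathbb E\phi_0,\qquad \Lambda_n=\mathbb E\Big[\varphi(y_n)\prod_{t<n}(1-\phi_t)\Big].
$$

The density of $\Pi$ is continuous, with maximum $\mathbb E\gamma^{-1}/\pi$ at zero. Since $\int_{\mathbb R}(1-e^{-r/v^2})\,dv=2\sqrt{\pi r}$,

$$
T\mu_T\to2\vartheta\sqrt{r/\pi},\qquad T\,\mathbb E[\phi_0\mid\sigma_0]\le C\sigma_0. \tag{12}
$$

Stationarity gives

$$
\Lambda_n-\Lambda_{n+1}=\mathbb E\Big[\phi_0\,\varphi(y_{n+1})\prod_{t=1}^n(1-\phi_t)\Big]\in[0,\mu_T]. \tag{13}
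$$

Condition on $\sigma_0$ and tilt the law of $y_0$ by $\phi_0$. The tilted density of $v=Ty_0$ converges in $L^1$, and it is at most $C(\sigma_0)/(1+v^2)$. With $N=\lceil\sqrt T\rceil$, this has two consequences.

*Early returns are negligible.* The tilted law of $y_0$ is dominated by a multiple of $\mathcal C(i/T)$. From that start, $y_t$ is conditionally Cauchy with scale at least $\sqrt a\,\sigma_{t-1}$. The tilted mean of $\phi_t$ is therefore at most $C(\sigma_0)/T$ for every $t\ge1$. Deleting the factors with $1\le t\le N$ changes the tilted expectation by $o(1)$.

*The chain forgets the tilt.* Approximate the limiting density of $v$ by a finite linear combination of densities $\mathcal C(\zeta)$. For each of them, $y_1\sim\mathcal C(\zeta')$ with $\zeta'=f_{a,\sigma_0}(\zeta/T)$, and $D(\zeta',i\gamma)=O(T)$ for every $\gamma$. By the exponential decay in (9), the tilted law of $y_{N+1}$ tends to $\Pi$ in TV.

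Integrate over $\sigma_0$, using (12) for domination. Uniformly over $N\le n<T$, equation (13) becomes

$$
\Lambda_n-\Lambda_{n+1}=\mu_T\Lambda_{n-N}+o(1/T)=\mu_T\Lambda_n+o(1/T).
$$

Also $\Lambda_N=\int\varphi\,d\Pi+o(1)$. It follows that

$$
\Lambda_T\to e^{-2\vartheta\sqrt{r/\pi}}\int\varphi\,d\Pi.
$$

Since $\mathbb Ee^{-r/Z^2}=e^{-\sqrt{2r}}$, we obtain

$$
\Big(\frac1{T^2}\sum_{t<T}\frac{\sigma_t^2}{y_t^2},\ y_T\Big)\Rightarrow\Big(\frac{2\vartheta^2}{\pi Z^2},\ y_\infty\Big),
$$

with independent components. On the line, $\lambda_1\eta_t=\frac a2(1+\sigma_t^2/y_t^2)$. This gives the joint limit of $(T^{-2}\sum_{t<T}\eta_t,\ y_T)$.

Any fixed number of initial terms is negligible in this limit. The TV convergence in Theorems 1 and 4 therefore transfers it to the actual run. If $x_0$ is random, conditioning it on a set of positive probability gives another initial density and the same limit. Hence the limit is independent of $x_0$.

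Finally, summing (1) gives

$$
\bar w_T-w^*=\frac{A^{-1}G(x_0-x_T)}{\sum_{t<T}\eta_t}.
$$

The other components of $x_T$ tend to zero, so the second limit follows. It is nonzero almost surely, because $y_\infty$ has a density. The last claim follows from $F(w)-F(w^*)=\frac12\|w-w^*\|_H^2$. ∎

## F Limitations

All results concern full-batch updates, full participation, no server momentum and $\epsilon_g=0$. A positive $\epsilon_g$, or noise in the averaged update, changes the dynamics near $g_t=0$ and can change the tails.

Theorem 3 is an iterated limit. It does not describe the much later time at which the oscillations alter the AdaGrad accumulator. Theorem 4 needs a common Hessian, a fixed preconditioner and fluctuations with full support, and it gives no bound on the time before the collapse. We report no numerical experiments.
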